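# Generic Strong Stationarity for Nonsmooth Mathematical Programs with Equilibrium Constraints: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Strong stationarity can fail at a minimizer of a mathematical program with equilibrium constraints whose objective is nonsmooth, even if the active gradients are linearly independent. We ask how often this happens as the right-hand sides of the constraints vary. For locally Lipschitz data with continuously differentiable complementarity functions, we first show that, for almost every right-hand side, every calm local minimizer satisfies an enhanced strong stationarity condition. We then remove the constraint qualification. Let $N$ be the number of variables minus the number of equalities and complementarity pairs. Suppose that the abstract set is polyhedral and that the equality and complementarity functions have Hölder smoothness $\max\{1,1+N/2\}$. Then, for almost every right-hand side, every local minimizer is strongly stationary. The exponent is sharp when $N\ge1$ and the equalities and pairs number at least two. It is about half of the exponent $N+1$ needed for generic linear independence. Finally, we obtain generic strong stationarity for the control of coercive linear variational inequalities over polyhedric sets, with convex control constraints.

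**Keywords** Strong stationarity · Enhanced Karush–Kuhn–Tucker conditions · Mathematical program with equilibrium constraints · Genericity · Morse–Sard theorem

## 1 Introduction

This paper concerns the first order conditions that typically hold at local minimizers of a nonsmooth Mathematical Program with Equilibrium Constraints (MPEC). The most informative of the usual multiplier conditions is strong (S-) stationarity. For smooth data it is justified in two steps. The MPEC linear independence constraint qualification (MPEC-LICQ) implies S-stationarity at local minimizers [1], and MPEC-LICQ is generic by Sard's theorem [2]. The same argument for nonlinear programs is due to Spingarn and Rockafellar [3].

Ye and Zhang [4] observed that the first step fails if the objective is only Lipschitz. They therefore turned to the weaker Mordukhovich (M-) stationarity, in the enhanced form of Kanzow and Schwartz [5]. Later work has supplied further constraint qualifications for M-stationarity [6–8] and, for smooth problems, refinements of it [9–11].

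It remains to ask whether the failure found in [4] is typical. The genericity results known to us do not decide this. Clarke [12] proved that calmness holds for almost every perturbation of Lipschitz inequality constraints, but this does not cover equalities or complementarity constraints. Drusvyatskiy, Ioffe and Lewis [13] allow nonsmooth data but require all of them, including the objective, to be semialgebraic.

We prove three results. In the first two, the objective and the inequality functions are arbitrary locally Lipschitz functions, and all right-hand sides are perturbed.

First, let the equality functions be locally Lipschitz, the complementarity functions $C^1$, and the abstract set closed. For almost every perturbation, every calm local minimizer is enhanced S-stationary (Theorem 2.1). Thus a local error bound, which for an individual problem guarantees only M-stationarity, generically guarantees S-stationarity.

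Second, consider $n$ variables, $p$ equalities, $m$ complementarity pairs and a polyhedral abstract set, and put $N=n-p-m$. If the equality and complementarity functions are of Hölder class $C^s$ with $s=\max\{1,1+N/2\}$, then for almost every perturbation every local minimizer is S-stationary (Theorem 3.1). This is our main result. It needs no constraint qualification, and its exponent cannot be lowered if $N\ge1$ and $p+m\ge2$ (Theorem 3.2). Generic linear independence requires $s\ge N+1$, so the exponent appears to be new even for nonlinear programs with a smooth objective. The gain comes from showing that critical points of corank one, which determine Sard's exponent, are generically harmless at minimizers.

Third, for the control of a coercive linear variational inequality over a polyhedric set in a separable Hilbert space, it suffices to perturb the source term (Theorem 4.1). This covers the obstacle problem with control constraints, where strong stationarity can fail for particular data [14].

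Section 2 treats calm minimizers, Sect. 3 establishes the smoothness threshold, and Sect. 4 treats variational inequalities. Section 5 concludes.

## 2 Enhanced Strong Stationarity

For $b=(b^h,b^g,b^G,b^H)\in\mathbb R^{p+q+2m}$, consider

$$
(\mathrm{MPEC}_b)\qquad
\begin{aligned}
\min_{x\in\mathcal X}\ & f(x)\\
\text{s.t. }\ & h(x)=b^h,\qquad g(x)+b^g\le0,\\
&0\le G(x)-b^G\ \perp\ H(x)-b^H\ge0 .
\end{aligned}
$$

Throughout Sects. 2 and 3, the set $\mathcal X\subset\mathbb R^n$ is closed, the functions $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^q$ are locally Lipschitz, and $G,H:\mathbb R^n\to\mathbb R^m$ are $C^1$. We write $\partial$ for the limiting subdifferential and $\mathcal N$ for the limiting normal cone, and use their standard calculus [15]. "Null" and "almost every" refer to Lebesgue measure $|\cdot|$. The space $\mathbb R^0$ has mass one.

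Put $\Phi:=(h,-g,G,H)$. At a feasible point $x^*$, let
$$J:=\{i\mid \Phi_i(x^*)=b_i\}.$$
A complementarity pair is *biactive* if both its components belong to $J$. Let $I\subset J$ consist of the active inequalities and both components of every biactive pair.

**Definition 2.1** Let $x^*$ be feasible for $(\mathrm{MPEC}_b)$.

(a) $x^*$ is *S-stationary* iff there is $w\in\mathbb R^J$ such that
$$
0\in\partial f(x^*)+\sum_{i\in J}\partial(-w_i\Phi_i)(x^*)+\mathcal N_{\mathcal X}(x^*),\qquad w_i\ge0\quad(i\in I). \tag{1}
$$

(b) $x^*$ is *enhanced S-stationary* iff (1) holds with $w=0$, or with some $w$ for which a sequence $x^j\to x^*$ in $\mathcal X$ satisfies
$$
f(x^j)<f(x^*),\qquad w_i\big(\Phi_i(x^j)-b_i\big)<0\quad\text{whenever } w_i\ne0 .
$$

(c) $x^*$ is *calm* iff it is a local minimizer of $f+c\|\Phi_J-b_J\|$ on $\mathcal X$ for some $c>0$.

The usual multipliers are $(\lambda,\mu,\gamma,\nu)=(-w^h,w^g,w^G,w^H)$. Part (b) is the conclusion of [4, Theorem 2.1] with objective multiplier one and strong signs. Near $x^*$, the usual constraint residual is at most a multiple of $\|\Phi_J-b_J\|$. Hence a local minimizer is calm whenever a local error bound holds, as it does under quasi-normality [6].

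*Example 2.1* Perturb the example of [4] to
$$\min\ -x_2+|x_1-x_2|\quad\text{s.t.}\quad 0\le x_1-b_1\perp x_2-b_2\ge0 .$$
Every subgradient has coordinate sum $-1$, so the corner $x=b$ is never S-stationary. It is a local minimizer exactly when $b_1=b_2$. For such $b$, adding $\langle a,x\rangle$ to the objective, with $a\in(0,\frac12)^2$, changes neither fact. Thus tilting the objective does not restore S-stationarity, whereas moving the constraints does.

Our proofs use only one feature of complementarity: any single component of a biactive pair may be increased.

**Definition 2.2** Let $Y\subset\mathbb R^n$ be closed, let $\varphi:\mathbb R^n\to\mathbb R$ and $\Psi:\mathbb R^n\to\mathbb R^k$ be locally Lipschitz, and let $I\subset\{1,\dots,k\}$. Put
$$\mathcal A_I:=\{0\}\cup\bigcup_{i\in I}\mathbb R_+e_i .$$
A point $x^*\in Y$ is an *axial minimizer* of $(\varphi,\Psi,I,Y)$ iff it is a local minimizer of $\varphi$ on $\{x\in Y\mid \Psi(x)-\Psi(x^*)\in\mathcal A_I\}$. Its *value* is $\Psi(x^*)$. We apply the terms of Definition 2.1 to it, with $(\varphi,\Psi,\Psi(x^*),Y)$ in place of $(f,\Phi_J,b_J,\mathcal X)$.

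Every local minimizer of $(\mathrm{MPEC}_b)$ is an axial minimizer of $(f,\Phi_J,I,\mathcal X)$ with value $b_J$.

*Remark 2.1* The sets of minimizers used below are Borel, also jointly in $(b,x)$. Indeed, failure of minimality on a given closed ball describes the projection of a $\sigma$-compact set. Also, (1) is a closed condition once $I$, $J$ and a bound on $w$ are fixed. Continuous images of Borel sets are analytic, hence Lebesgue measurable. We may therefore apply Fubini's theorem to the corresponding sets of values.

The next proof differentiates a Lipschitz envelope of a value function, a device familiar from Stepanov's theorem.

**Proposition 2.1** *The values of the calm axial minimizers that are not enhanced S-stationary form a null set.*

*Proof* Let $B$ be a closed ball with rational center and radius that meets $Y$, and let $c\in\mathbb N$. Define the Lipschitz function
$$v_{B,c}(b):=\min_{x\in Y\cap B}\{\varphi(x)+c\|\Psi(x)-b\|\}.$$
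Let $Z_{B,c}$ be the set of $x\in Y\cap B$ such that $v_{B,c}(\Psi(x))=\varphi(x)$ and
$$
\varphi(x')\ge\varphi(x)\quad\text{for all }x'\in Y\cap B\text{ with }\Psi(x')-\Psi(x)\in\mathcal A_I . \tag{2}
$$
Put $E_{B,c}:=\Psi(Z_{B,c})$. By the theorems of Rademacher, Lebesgue and Fubini, almost every $b\in E_{B,c}$ has three properties:

- $v_{B,c}$ is differentiable at $b$;
- $E_{B,c}$ has density one at $b$;
- $E_{B,c}$ has density one at $b$ along each coordinate line.

Discard the remaining points for all of the countably many pairs $(B,c)$.

Let $x^*$ be a calm axial minimizer whose value $b$ was not discarded. There is $c$ such that $x^*\in Z_{B,c}$ for all sufficiently small balls $B$ containing $x^*$ in their interior. Fix one, and put $v:=v_{B,c}$ and $w:=\nabla v(b)$.

For $i\in I$, there are arbitrarily small $r>0$ with $b+re_i\in E_{B,c}$. For these $r$, (2) gives $v(b+re_i)\ge v(b)$. Hence $w_i\ge0$. For $x\in Y\cap B$,
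$$
\varphi(x)\ge v(\Psi(x))=\varphi(x^*)+\langle w,\Psi(x)-b\rangle+o(\|x-x^*\|).
$$
So zero is a Fréchet subgradient at $x^*$ of $\varphi-\langle w,\Psi\rangle$ plus the indicator function of $Y$. The sum rule gives (1).

Suppose that $w\neq0$, and let $B'\subset B$ be another rational ball with $x^*$ in its interior. Since $v_{B',c}\ge v$ with equality at $b$, we have $\nabla v_{B',c}(b)=w$. By density, there are $b^j\to b$ in $E_{B',c}\setminus\{b\}$ with
$$(b^j-b)/\|b^j-b\|\to-w/\|w\|.$$
For large $j$, a point $x\in Z_{B',c}$ with $\Psi(x)=b^j$ satisfies $\varphi(x)=v_{B',c}(b^j)<\varphi(x^*)$. It also satisfies $w_i(\Psi_i(x)-b_i)<0$ whenever $w_i\ne0$. Shrinking $B'$ to $x^*$ produces the required sequence. □

**Theorem 2.1** *For almost every $b$, every calm local minimizer of $(\mathrm{MPEC}_b)$ is enhanced S-stationary.*

*Proof* Apply Proposition 2.1 to $(f,\Phi_J,I,\mathcal X)$ for each of the finitely many choices of $I$ and $J$. □

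The inequalities can be handled by the following local form of Clarke's observation [12].

**Lemma 2.1** *Let $C$ be closed, and let $\varphi$ and $g$ be locally Lipschitz. For almost every $\beta\in\mathbb R^q$, every local minimizer of $\varphi$ on $\{x\in C\mid g(x)\le\beta\}$ is a local minimizer of $\varphi+c\|(g-\beta)^+\|_1$ on $C$ for some $c\in\mathbb N$.*

*Proof* For a rational closed ball $B$, let $v(\beta)$ be the smaller of $1+\max_B\varphi$ and $\inf\{\varphi(x)\mid x\in C\cap B,\ g(x)\le\beta\}$. This function is lower semicontinuous and nonincreasing in the direction $\mathbf 1=(1,\dots,1)$. So it has a finite derivative in that direction at almost every $\beta$.

Let $\beta$ have this property for every $B$. Given a local minimizer $x^*$, choose $B$ with $x^*\in\operatorname{int}B$ and $v(\beta)=\varphi(x^*)$. For $x\in C$ near $x^*$ and $r:=\|(g(x)-\beta)^+\|_1$, we obtain $\varphi(x)\ge v(\beta+r\mathbf 1)\ge\varphi(x^*)-cr$ with a fixed $c$. □

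Let $C_b$ be the feasible set of $(\mathrm{MPEC}_b)$ with the constraints $g+b^g\le0$ omitted. By Lemma 2.1 and Fubini's theorem, for almost every $b$, every local minimizer of $(\mathrm{MPEC}_b)$ is a local solution of
$$
\min_{x\in C_b}\ f(x)+c\|(g(x)+b^g)^+\|_1\qquad\text{for some }c\in\mathbb N. \tag{3}
$$

**Corollary 2.1** *If $\mathcal X$, $h$, $G$ and $H$ are semialgebraic, then for almost every $b$ every local minimizer of $(\mathrm{MPEC}_b)$ is enhanced S-stationary.*

*Proof* By [16], a semialgebraic set-valued map with closed graph is metrically regular at every preimage of almost every value. Apply this to the restriction to $\mathcal X$ of each subfamily of $(h,G,H)$. For almost every $b$, the distance from $x\in\mathcal X$ to $C_b$ is then bounded, near any point of $C_b$, by a multiple of the residual of the components active there. The objective of (3) is locally Lipschitz, so every local minimizer that solves (3) locally is calm. Theorem 2.1 applies. □

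## 3 The Smoothness Threshold

For $s>1$, write $s=j+\alpha$ with $j\in\mathbb N$ and $0<\alpha\le1$. A map is of *class $C^s$* iff it is $j$ times continuously differentiable and its derivatives of order $j$ are locally $\alpha$-Hölder. For an integer $s\ge2$, this asks less than $s$ continuous derivatives. The class $C^1$ has its usual meaning.

We use Moreira's form of the Morse–Sard theorem [17]. Let $\Psi:\mathbb R^n\to\mathbb R^k$ be of class $C^s$, and let $0\le\rho<\min\{n,k\}$ be an integer. Then
$$
\Psi(\{\operatorname{rank}\nabla\Psi\le\rho\})\ \text{ has zero Hausdorff measure of dimension }\ \rho+\frac{n-\rho}{s}. \tag{4}
$$

We also need a standard descent curve; compare [18].

**Lemma 3.1** *Let $\psi$ be locally Lipschitz, let $Y$ be closed, and let $x^*\in Y$ satisfy $0\notin\partial\psi(x^*)+\mathcal N_Y(x^*)$. Then there are $c,r_0>0$ and a 1-Lipschitz curve $\zeta:[0,r_0]\to Y$ with $\zeta(0)=x^*$ and $\psi(\zeta(r))\le\psi(x^*)-cr$.*

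*Proof* By outer semicontinuity, there are $c,r_0>0$ such that $\operatorname{dist}(0,\partial\psi(x)+\mathcal N_Y(x))>c$ for $x\in Y$ with $\|x-x^*\|\le r_0$.

Let $x\in Y$ with $\|x-x^*\|\le r_0-\delta$. Minimize $\psi+c\|\cdot-x\|$ over the points of $Y$ within distance $\delta$ of $x$. Fermat's rule forces a minimizer $x'$ to satisfy $\|x'-x\|=\delta$. Hence $\psi(x')\le\psi(x)-c\delta$. Iterate from $x^*$ with $\delta=r_0/j$, interpolate linearly, and apply the Arzelà–Ascoli theorem as $j\to\infty$. □

The following lemma is the central step. It allows one constraint to be arbitrarily degenerate. If S-stationarity fails, there is a descent curve, but this curve violates complementarity. We replace it by random staircases, each edge of which is admissible for some nearby perturbation.

**Lemma 3.2** *Write $x=(a,z)\in\mathbb R^{k-1}\times\mathbb R^{n-k+1}$. Let $Y=\mathbb R^{k-1}\times C$ with $C$ closed and convex. Let $\varphi$ and $\theta$ be real Lipschitz functions, and put $\Psi(a,z):=(a,\theta(a,z))$. Then, for every $I$, the values of the axial minimizers that are not S-stationary form a null set.*

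*Proof* Suppose first that $k\in I$. If $(a,z)$ is an axial minimizer with value $(a,t)$, then $z$ locally minimizes $\varphi(a,\cdot)$ on $C$ subject to $\theta(a,\cdot)\ge t$. For each $a$ and almost every $t$, Lemma 2.1 penalizes this constraint exactly. Since $\varphi$ and $\theta$ are Lipschitz in $a$, the point $(a,z)$ is then calm. Fubini's theorem and Proposition 2.1 finish this case.

Now let $k\notin I$, say $I=\{1,\dots,\ell\}$, and identify $\mathbb R^\ell$ with the span of the first $\ell$ coordinates. Suppose that the assertion fails.

*Step 1: a set of uniformly good values.* There is a rational closed ball $B$ with the following property. The set $Z$ of points of $Y\cap\operatorname{int}B$ that satisfy (2) and are not S-stationary has an image of positive measure. Choose a compact $E\subset\Psi(Z)$ with $|E|>0$.

For $b\in E$, let $W(b):=\varphi(x)$, where $x\in Z$ and $\Psi(x)=b$. By (2), this does not depend on $x$, and
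$$
\varphi(x')\ge W(b)\quad\text{if }b\in E,\ x'\in Y\cap B,\ \Psi(x')\in b+\mathcal A_I. \tag{5}
$$
For $b\in E$, put
$$R(b):=\{\omega\in\mathbb R^\ell_+\mid b+\omega_1e_1+\dots+\omega_ie_i\in E\ \text{ for } i=1,\dots,\ell\}.$$
Applying (5) $\ell$ times gives
$$
W(b+\omega)\ge W(b)\qquad(\omega\in R(b)). \tag{6}
$$
Apply the density theorem in the slices parallel to each $\mathbb R^i$, $i\le\ell$. It gives $|[0,\delta]^\ell\setminus R(b)|=o(\delta^\ell)$ for almost every $b\in E$. By Egorov's theorem, there is a measurable $E'\subset E$ with $|E'|>0$ such that
$$
\varepsilon(\delta):=\sup_{b\in E'}\delta^{-\ell}\,\big|[0,\delta]^\ell\setminus R(b)\big|\to0\qquad(\delta\downarrow0). \tag{7}
$$

We claim that for every $b^*=(a^*,t^*)\in E'$ and every $M>0$ there is $t_0\ne t^*$ such that
$$
W(a^*,t)<W(b^*)-M|t-t^*| \tag{8}
$$
for all $t$ strictly between $t^*$ and $t_0$ with $(a^*,t)\in E'$.

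*Step 2: descending staircases.* Choose $x^*\in Z$ with value $b^*$, and put
$$\psi:=\varphi+M|\theta-t^*|,\qquad Y^*:=(a^*+\mathbb R^\ell_+)\times C .$$
The sum and chain rules give $\partial\psi(x^*)\subset\partial\varphi(x^*)+\bigcup_{|\lambda|\le M}\partial(\lambda\theta)(x^*)$. Since $x^*$ is not S-stationary, it follows that $0\notin\partial\psi(x^*)+\mathcal N_{Y^*}(x^*)$. Take $c$, $r_0$ and $\zeta$ from Lemma 3.1.

Let $L$ be a Lipschitz constant of $\psi$, and choose $\eta\in(0,\frac12)$ with $L(1+\sqrt\ell)\eta<c$. For $j\ge0$, define
$$r_j:=(1-\eta)^jr_0,\qquad Q_j:=\zeta(r_j)+[0,\eta r_j]^\ell .$$
Given $u\in Q_j$ and $u'\in Q_{j+1}$, the *staircase* from $u$ to $u'$ changes the coordinates $1,\dots,\ell$ one at a time, and then changes $z$ along a segment. It lies in $Y^*$, within distance $(1+\sqrt\ell)\eta r_j$ of $\zeta(r_j)$. Therefore
$$
\psi<\psi(x^*)=W(b^*)\quad\text{on every staircase.} \tag{9}
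$$
Decrease $r_0$ so that all staircases lie in $B$ and, by (7),
$$
(\ell+1)(4/\eta)^\ell\,\varepsilon(2r_j)<\tfrac14\qquad(j\ge0). \tag{10}
$$

*Step 3: proof of the claim.* Let $t_j$ be a median of $\theta$ for the uniform distribution on $Q_j$. Then $t_j\to t^*$. Suppose that $t$ lies in the closed interval between $t_j$ and $t_{j+1}$, and that $b:=(a^*,t)\in E'$.

Choose $u\in Q_j$ and $u'\in Q_{j+1}$ independently and uniformly. With probability at least $\frac14$, the number $t$ lies between $\theta(u)$ and $\theta(u')$.

Write the $a$-components of the corners of the staircase as $a^*+\omega^0,\dots,a^*+\omega^\ell$. Each $\omega^i$ is uniformly distributed on a box in $[0,2r_j]^\ell$ whose sides have length at least $\eta r_j/2$. By (10), the probability that some $\omega^i$ lies outside $R(b)$ is less than $\frac14$.

Hence some staircase has all $\omega^i\in R(b)$ and contains a point $x'$ with $\theta(x')=t$. On the edge containing $x'$, at most one coordinate of $a$ varies, and its index lies in $I$. Taking the endpoint where that coordinate is smaller, we get $\Psi(x')\in b+\omega^i+\mathcal A_I$ for some $i$. By (6), (5) and (9),
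$$
W(b)\le W(b+\omega^i)\le\varphi(x')<W(b^*)-M|t-t^*| .
$$
This is impossible for $t=t^*$, so $t_0\ne t^*$. Every $t$ strictly between $t^*$ and $t_0$ lies between two consecutive medians. The claim follows.

*Step 4: a contradiction in one dimension.* We finish with a special case of the Denjoy–Young–Saks argument. Choose $a^*$ such that $T:=\{t\mid(a^*,t)\in E'\}$ has positive measure. At each $t^*\in T$, the number $t_0$ lies on the same side of $t^*$ for arbitrarily large $M$. By symmetry, assume that the set $T_+$ of points for which this happens on the right is not null.

Sort the points of $T_+$ by the length of an interval on which (8) holds, and cut the resulting sets into shorter pieces. This writes $T_+$ as a countable union of sets $T'$ on which $W(a^*,\cdot)$ is decreasing. Each restriction is bounded, so it extends to a monotone function on $\mathbb R$. The extension has a finite derivative almost everywhere.

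All but countably many points of $T'$ are limits from the right of points of $T'$. At such a point, (8) with arbitrarily large $M$ excludes a finite derivative. Thus every $T'$ is null, which is a contradiction. □

**Proposition 3.1** *Let $Y\subset\mathbb R^n$ be a convex polyhedron, let $\varphi$ be locally Lipschitz, and let $\Psi:\mathbb R^n\to\mathbb R^k$ be of class $C^s$ with $s\ge\max\{1,1+(n-k)/2\}$. Then the values of the axial minimizers that are not S-stationary form a null set.*

*Proof* For $k=0$ this is Fermat's rule. Otherwise, it suffices to treat minimizers in the relative interior of one face $F$ of $Y$. Put $n':=\dim F$. If $n'<k$, then $\Psi(F)$ is null, so assume that $n'\ge k$.

For $k\ge2$, apply (4) to the restriction of $\Psi$ to $\operatorname{aff}F$, with $\rho=k-2$. Since
$$k-2+\frac{n'-k+2}{s}\le k,$$
the points at which this restriction has rank at most $k-2$ have a null image. For $k=1$ there are no such points.

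Let $\bar x$ be any other point of the relative interior. Choose affine coordinates $(x',x'')$ in which $\operatorname{aff}F=\{x''=0\}$ and $Y$ coincides near $\bar x$ with $\mathbb R^{n'}\times K$, where $K$ is a closed convex cone. After relabeling, $\Psi_1,\dots,\Psi_{k-1}$ have independent $x'$-gradients at $\bar x$. Complete these functions by suitable coordinates $z'$ of $x'$ so that
$$x\mapsto(\Psi_1(x),\dots,\Psi_{k-1}(x),z',x'')$$
is a $C^1$ diffeomorphism near $\bar x$.

In these coordinates $Y$ is locally $\mathbb R^{k-1}\times C$, with $C=\mathbb R^{n'-k+1}\times K$. Axial minimality and S-stationarity are local properties, invariant under $C^1$ diffeomorphisms. After extending $\varphi$ and $\theta:=\Psi_k$ from a smaller neighborhood to Lipschitz functions, we can apply Lemma 3.2. Countably many such neighborhoods cover the points in question. □

We can now prove the main result. Recall that $N=n-p-m$, and that $f$ and $g$ are only locally Lipschitz.

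**Theorem 3.1** *Suppose that $\mathcal X$ is a convex polyhedron and that $h,G,H$ are of class $C^s$ with $s=\max\{1,1+N/2\}$. Then, for almost every $b$, every local minimizer of $(\mathrm{MPEC}_b)$ is S-stationary.*

*Proof* It suffices to consider local minimizers that solve (3) locally. Fix $b^g$ and $c\in\mathbb N$, and let $\varphi$ be the objective of (3).

Such a point $x^*$ is an axial minimizer of $(\varphi,\Psi,I',\mathcal X)$. Here $\Psi$ collects the active components of $(h,G,H)$, and $I'$ consists of the biactive ones. The number $k$ of components of $\Psi$ is at least $p+m$, so Proposition 3.1 applies.

There are countably many choices of $c$, $\Psi$ and $I'$. Hence, for almost every $(b^h,b^G,b^H)$, every such $x^*$ satisfies
$$0\in\partial\varphi(x^*)-\sum_iw_i\nabla\Psi_i(x^*)+\mathcal N_{\mathcal X}(x^*),\qquad w_i\ge0\quad(i\in I').$$
Every element of $\partial\varphi(x^*)$ belongs to $\partial f(x^*)+\sum_j\mu_j\partial g_j(x^*)$ for some $\mu\ge0$ supported on the active inequalities. This gives (1). Fubini's theorem completes the proof. □

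For sharpness we use the construction of Kaufman [19], which Bates [20] developed for higher smoothness. We include the details.

**Theorem 3.2** *Let $p+m\ge2$, $N\ge1$ and $1\le s<1+N/2$. There is a problem with $\mathcal X=\mathbb R^n$, a linear objective, and $h,G,H$ of class $C^s$ that has the following property. For all $b$ in a set of positive measure, $(\mathrm{MPEC}_b)$ has a global minimizer, but no feasible point satisfies the inclusion in (1), whatever the signs of the multipliers.*

*Proof* Put $D:=N+2$. Since $s<D/2$, there is an integer $P$ with $Q:=\lfloor P^{D/2}\rfloor>(2P)^s$. Divide $[0,1]^D$ into $P^D$ equal cells, and label $Q^2$ of them by $d\in\mathcal D:=\{0,\dots,Q-1\}^2$.

Let $S_d$ be the homothety of $[0,1]^D$ onto the cube of side $1/(2P)$ concentric with cell $d$. Choose a smooth function $\chi_d$ with values in $[0,1]$, equal to one near that cube and supported in the interior of the cell. For a word $\sigma=(d_1,\dots,d_j)$, put $S_\sigma:=S_{d_1}\circ\dots\circ S_{d_j}$ and $C_\sigma:=S_\sigma([0,1]^D)$. Define $\Theta:\mathbb R^D\to\mathbb R^2$ and a compact set $Z$ by
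$$
\Theta(z):=\sum_{j\ge0}Q^{-j-1}\sum_{\sigma\in\mathcal D^j}\ \sum_{d\in\mathcal D}\chi_d(S_\sigma^{-1}z)\,d,
\qquad Z:=\bigcap_{j\ge0}\ \bigcup_{\sigma\in\mathcal D^j}C_\sigma .
$$
For fixed $j$, the summands have disjoint supports. So the derivatives of order $i$ of the $j$th term are $O(Q^{-j}(2P)^{ij})$. By interpolation, its $C^s$ norm is $O(((2P)^s/Q)^j)$. Hence the series converges in $C^s$.

Let $z\in Z$ have address $d_1,d_2,\dots$. The $j$th term equals $Q^{-j-1}d_{j+1}$ near $z$. Therefore $\nabla\Theta=0$ on $Z$, and $\Theta(Z)=[0,1]^2$.

Let $z\in[0,1]^D\setminus Z$, and let $\sigma\in\mathcal D^j$ be the longest word with $z\in C_\sigma$. The terms of index below $j$ depend only on $\sigma$, and those of index above $j$ vanish at $z$. The $j$th term lies on one of finitely many segments. Also, $\Theta=0$ outside $[0,1]^D$. Thus $\Theta(\mathbb R^D\setminus Z)$ is null. For almost every $\beta\in[0,1]^2$, the fiber $\Theta^{-1}(\beta)$ is therefore a nonempty compact subset of $Z$.

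Now write $x=(z,x')\in\mathbb R^D\times\mathbb R^{p+m-2}$, and set
$$f(x):=z_1,\qquad (h,H)(x):=(\Theta(z),x'),\qquad G:=\mathbf 1,\qquad g:=-\mathbf 1 .$$
For $b^G<\mathbf 1$ and $b^g<\mathbf 1$, the constraints reduce to $(h,H)(x)=(b^h,b^H)$. Suppose that the first two components of $(b^h,b^H)$ form a point $\beta$ as above. Then the feasible set is nonempty and compact. On it, all constraint functions have zero derivative in $z$, whereas $\partial f/\partial z_1=1$. □

*Remark 3.1* Let $N\ge1$, $p+m\ge1$ and $1\le s<N+1$. Repeat the construction with $D=N+1$, $Q=P^D$ and scalar digits. This gives a real function of class $C^s$ whose values on its critical set $Z$ fill $[0,1]$, as in Whitney's example [21]. Take $f=\operatorname{dist}(z,Z)$. Then MPEC-LICQ fails at every global minimizer for a set of $b$ of positive measure. In the range $1+N/2\le s<N+1$, S-stationarity is thus generic although MPEC-LICQ need not be.

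## 4 Variational Inequalities in Hilbert Space

When the equilibrium depends Lipschitz continuously on the data, differentiating a value function also works in infinite dimensions. Moreover, only the source term has to be perturbed.

Let $V$ and $U$ be separable real Hilbert spaces. Let $A:V\to V^*$ and $B:U\to V^*$ be bounded linear operators, with $A$ coercive. Let $K\subset V$ and $U_{\rm ad}\subset U$ be nonempty, closed and convex, and let $f:V\times U\to\mathbb R$ be locally Lipschitz. For $b\in V^*$, consider
$$
(\mathrm P_b)\qquad\min\ f(y,u)\quad\text{s.t.}\quad u\in U_{\rm ad},\quad Bu+b-Ay\in\mathcal N_K(y).
$$
We write $\partial^cf$ for the Clarke subdifferential and $T_K$ for the tangent cone.

**Theorem 4.1** *There is a subset of $V^*$, null for every nondegenerate Gaussian measure, outside which the following holds. Let $(y^*,u^*)$ be a local minimizer of $(\mathrm P_b)$, and put $\lambda:=Bu^*+b-Ay^*$. Then there are $(\xi,\eta)\in\partial^cf(y^*,u^*)$ and $w\in V$ such that*
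$$
\begin{aligned}
&w\in T_K(y^*)\cap\lambda^\perp,\\
&\langle\xi-A^*w,\delta\rangle\ge0&&\forall\,\delta\in\operatorname{cone}(K-y^*)\cap\lambda^\perp,\\
&\langle\eta+B^*w,u-u^*\rangle\ge0&&\forall\,u\in U_{\rm ad}.
\end{aligned}\tag{11}
$$

*Proof* By coercivity, the variational inequality has a unique solution $y(u,b)$, which is Lipschitz in $(u,b)$. So $\hat f(u,b):=f(y(u,b),u)$ is locally Lipschitz.

Take open balls $O\subset U$ and $O'\subset V^*$ from countable bases, such that $O$ meets $U_{\rm ad}$ and $\hat f$ is Lipschitz on $O\times O'$. Then $v:=\inf_{u\in O\cap U_{\rm ad}}\hat f(u,\cdot)$ is Lipschitz on $O'$. A real locally Lipschitz function on a separable Banach space is Gâteaux differentiable outside a Gaussian null set [22]. Discard these countably many sets.

Given a local minimizer, choose $O\ni u^*$ and $O'\ni b$ with $v(b)=f(y^*,u^*)$. Put $w:=v'(b)\in V$.

For $\mu\in\mathcal N_K(y^*)$ and $t\in[0,1]$, the pair $(y^*,u^*)$ is feasible for the source $b+t(\mu-\lambda)$. Hence $\langle\mu-\lambda,w\rangle\le0$. This yields the first line of (11).

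Let $\delta\in\operatorname{cone}(K-y^*)\cap\lambda^\perp$ and $e\in\operatorname{cone}(U_{\rm ad}-u^*)$. For small $t>0$ we have $\lambda\in\mathcal N_K(y^*+t\delta)$. So $(y^*+t\delta,u^*+te)$ is feasible for the source $b+t(A\delta-Be)$. Clarke's directional derivative therefore satisfies
$$f^\circ\big((y^*,u^*);(\delta,e)\big)\ge\langle A\delta-Be,w\rangle .$$
The pairs $(\delta,e)$ form a convex cone, and the left side is continuous and sublinear. The convex sum rule gives $(\xi,\eta)\in\partial^cf(y^*,u^*)$ with
$$\langle\xi,\delta\rangle+\langle\eta,e\rangle\ge\langle A\delta-Be,w\rangle$$
on this cone. Setting $e=0$, and then $\delta=0$, completes the proof. □

If $K$ is polyhedric, the cone in the second line of (11) is dense in $T_K(y^*)\cap\lambda^\perp$. Then (11) is the strong stationarity system that goes back to Mignot [23]. This applies to $K=\mathbb R^m_+$ and to the obstacle problem in $H^1_0$. The controls may be constrained and may act on only part of the domain.

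## 5 Conclusions

The loss of S-stationarity caused by a Lipschitz objective is confined to a null set of right-hand sides in each of three situations:

- at calm minimizers;
- when the abstract set and the equality and complementarity functions are semialgebraic;
- when that set is polyhedral and those functions have smoothness $\max\{1,1+N/2\}$.

The last exponent is optimal for $N\ge1$ and $p+m\ge2$. For coercive linear variational inequalities over polyhedric sets, perturbing the source term suffices. These results make no assertion about a prescribed right-hand side, for which the M-stationarity theory of [4] remains relevant.
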